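# THE EXACT COST OF UNKNOWN SUPPORTS IN PRINCIPAL COMPONENT ANALYSIS WITH MANY SPARSE COMPONENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Sparse principal component analysis (PCA) is often compared with an oracle that knows where the nonzero loadings are. We ask how much this oracle knows when there are many components and their supports overlap. Orthogonality turns out to exclude almost every choice of supports. We show that the $M\times M$ orthogonal matrices with at most $q$ nonzero entries per column have $M^{(1+\psi(q)/2)M}e^{O(M)}$ zero patterns, where $\psi$ interpolates $\log_2$ linearly between the powers of two. We also find the exponent when there are more variables than components. The count yields the exact asymptotic minimax risk in a Gaussian spiked model with bounded $q$, under a condition that lets the sample variances identify the relevant variables. With as many relevant variables as components, the risk is $(2\psi(q)+o(1))M\log M/n$. If the loading vectors are only nearly orthogonal, the constant is at least $4(q-1)$.

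*Key words and phrases:* Exact minimax constant, Givens rotations, high-dimensional data, mutual information, orthogonal matrices, sparsity, zero patterns.

## 1. Introduction

Suppose that $\mathbf X^1,\ldots,\mathbf X^n$ are drawn from a $d$-dimensional distribution whose covariance matrix has $M$ spikes, with orthonormal loading vectors $\beta_1,\ldots,\beta_M$. Lee, Lee, and Park (2012) studied the case where each $\beta_j$ has a support $\mathcal J(j)$ of bounded size $q$, while $M$ and the size $d_0$ of the union of the supports diverge. Following Johnstone and Lu (2009), they recover the union from the sample variances. They then compare a penalized PCA with an oracle that knows the individual supports. Their comparison concerns a fixed number of components whose nonzero loadings are bounded away from zero.

We consider all the components, and allow small loadings. Once the union is known, how many possibilities remain for $(\mathcal J(1),\ldots,\mathcal J(M))$, and what does it cost not to know the right one?

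Experience with regression suggests about $d_0^{Mq}$ possibilities, and a price of $\log d_0$ for each nonzero loading. This ignores orthogonality. When $d_0=M$, we show that the price per component grows like $\log_2q$ rather than $q$. We determine the number of possibilities up to a factor $e^{O(M)}$, for every fixed $q$ and every $d_0$. We then find the minimax risk for the covariance matrix, including its constant, and do the same for a principal subspace. The number of components may be any power of $n$.

Minimax rates for sparse PCA were obtained by Birnbaum et al. (2013) for individual loading vectors, and by Cai, Ma, and Wu (2013) under a constraint on $d_0$ alone. For individually sparse vectors, Vu and Lei (2013) proved an upper bound of order $Mq(M+\log d)/n$ for the principal subspace and conjectured the rate $Mq\log d/n$. Their lower bound assumes $M(q-1)\le d-M$, which leaves room for disjoint supports. Gao and Zhou (2015) attained the conjectured rate adaptively when $M=O(\min\{q,\log d\})$. These results hold up to unspecified constants, and their upper bounds do not reflect the restrictions that orthogonality places on overlapping supports. Our risk formula is an analogue of the constant $2\log(\cdot)$ of Donoho et al. (1992) for sparse normal means.

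Zero patterns of orthogonal matrices have also been studied for their own sake. Beasley, Brualdi, and Shader (1993) proved that a fully indecomposable orthogonal matrix of order $k$ has at least $4k-4$ nonzero entries. Cheon and Shader (1999, 2000) gave related extremal results. We are not aware of an earlier asymptotic count of the sparse patterns.

Section 2 describes the model, the estimator, and an algorithm that underlies the count. The results are stated in Section 3, and Section 4 evaluates the constants. Proofs are in the Appendix.

## 2. Methodology

### 2.1. The sparse model

Let the $\mathbf X^i$ be independent $N(0,\Sigma)$ vectors. We take the noise variance as known and scale it to one, so that

$$\Sigma=\mathbf I_d+\sum_{j=1}^M\lambda_j\beta_j\beta_j^\top,\qquad \bar\lambda\ge\lambda_1\ge\cdots\ge\lambda_M>0. \tag{2.1}$$

The $\beta_j$ are orthonormal. With $\mathcal J(j)=\{\ell:\beta_{j\ell}\ne0\}$ and $\mathcal I=\bigcup_j\mathcal J(j)$, we require

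$$\operatorname{card}\mathcal J(j)\le q\quad(1\le j\le M),\qquad \operatorname{card}\mathcal I=d_0. \tag{2.2}$$

Thus $M\le d_0\le\min\{Mq,d\}$. We also impose the signal condition in Theorem 1 of Lee, Lee, and Park (2012): for a fixed $\kappa>1/2$,

$$\Sigma_{\ell\ell}\ge1+\alpha_n\quad(\ell\in\mathcal I),\qquad \alpha_n=n^{-1/2}(\log n)^\kappa. \tag{2.3}$$

Let $\mathcal C$ be the class of matrices satisfying (2.1)–(2.3). No lower bound is placed on individual nonzero loadings. In the statistical results $q\ge2$ is fixed, $n\to\infty$, and

$$n^{c_1}\le M\le d\le n^{c_2},\qquad 3q\alpha_n\le\bar\lambda=O(1), \tag{2.4}$$

for some constants $c_1,c_2>0$.

Write $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_\infty$ for the Frobenius, operator and largest-entry norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. We use the invariant quadratic loss

$$L(\hat\Sigma,\Sigma)=\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|_F^2.$$

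For weak spikes, $\bar\lambda\to0$, it equals $(1+o(1))\|\hat\Sigma-\Sigma\|_F^2$.

Two functions appear in the results. The first is

$$\psi(x)=k-1+2^{-k}x\qquad(2^k\le x\le2^{k+1},\ k=0,1,\ldots).$$

It is increasing and concave, with $\psi(1)=0$ and $\psi(2x)=\psi(x)+1$. The second is

$$g(a)=a\,\psi(q/a)\qquad(a=1,\ldots,q),$$

extended to $[1,q]$ by linear interpolation. Since $a\mapsto a\psi(q/a)$ is concave, so is $g$. We write $g_0=g(d_0/M)$. Then $g_0=\psi(q)$ when $d_0=M$, and $g_0=0$ when $d_0=Mq$.

### 2.2. A two-step estimator

Put $D=q2^{q-1}$, $n_1=\lceil n/\log\log n\rceil$, $r=C_0(\log n/n_1)^{1/2}$ and $\eta_n=2Dr$, where $C_0$ is a large constant. Note that $r=o(\alpha_n)$. Let $\mathcal K(\eta)$ be the set of symmetric $d_0\times d_0$ matrices $\Gamma$ with $\|\Gamma-\mathbf I\|_{op}\le\eta$.

*Initial Localization.* Fix a finite $r/4$-net of $\mathcal C$ in $\|\cdot\|_\infty$, contained in $\mathcal C$. Let $\Sigma_0$ be its point nearest to the sample covariance matrix of the first $n_1$ observations. Put

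$$\mathcal N=\{\Sigma\in\mathcal C:\|\Sigma-\Sigma_0\|_\infty\le r\}.$$

By (2.3), all members of $\mathcal N$ have the same set $\mathcal I$ for large $n$. Restrict all vectors and matrices to this set.

*Local Estimation.* Multiply the other $n-n_1$ observations by $\Sigma_0^{-1/2}$. Estimate their covariance matrix $\Gamma=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ by a rule $\hat\Gamma$ with values in $\mathcal K(\eta_n)$. Choose the rule so that $\sup_{\Sigma\in\mathcal N}E\|\hat\Gamma-\Gamma\|_F^2$ is within $1/n$ of its infimum over such rules.

The estimator $\hat\Sigma$ equals $\Sigma_0^{1/2}\hat\Gamma\Sigma_0^{1/2}$ on the selected variables and agrees with the identity elsewhere. It serves to determine the best possible risk, and we make no claim that it can be computed efficiently. See Del Pia and Zhou (2026) for computational difficulties caused by overlapping supports.

### 2.3. A dismantling algorithm

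The *size* of a vector $x$ is its number of nonzero entries. Write $x_A$ for $x$ with the entries outside $A$ set to zero.

[S1] Start with the ordered list $(\beta_1,\ldots,\beta_M)$.

[S2] Let $x$ be the first vector of largest size in the list.

[S3] Look for a nonempty proper subset $A$ of the support of $x$ such that $x_A$ is orthogonal to every other vector in the list. If there is one, *split* $x$: replace it, in place, by $x_A$ and $x-x_A$. Otherwise *delete* $x$.

[S4] Return to [S2] unless the list is empty.

The list always consists of mutually orthogonal nonzero vectors, so it never has more than $d_0$ members. This limits the number of splits. A vector that cannot be split is tied to the others so closely that its support can be traced cheaply from any one of its indices. These two facts give the count.

## 3. Theoretical Properties

### 3.1. The number of supports

Let $N(M,q,d_0)$ be the number of tuples $(\mathcal J(1),\ldots,\mathcal J(M))$ that arise from orthonormal vectors satisfying (2.2) with $\mathcal I=\{1,\ldots,d_0\}$.

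**Theorem 1.** *For all $q\ge1$ and $M\le d_0\le Mq$,*

$$N(M,q,d_0)\le(64q)^{Mq}\,d_0^{\,d_0+Mg_0/2}. \tag{3.1}$$

*The exponent is exact: with a constant depending only on $q$,*

$$\log N(M,q,d_0)=\Big(d_0+\frac{Mg_0}{2}\Big)\log M+O(M). \tag{3.2}$$

*In particular, the $M\times M$ orthogonal matrices with at most $q$ nonzero entries per column have $M^{(1+\psi(q)/2)M}e^{O(M)}$ zero patterns.*

The term $d_0\log M$ accounts for relabelling the variables. The other term is attained by $Mg_0/2-O(1)$ plane rotations, each with a freely chosen partner. To this order, products of rotations are as rich in patterns as all sparse orthonormal systems together.

### 3.2. Minimax risks

An oracle can use the sample covariances at the $O(M)$ positions in $\bigcup_j\mathcal J(j)\times\mathcal J(j)$, and the identity elsewhere. Its risk is $O(M/n)$. The next theorem gives the cost of doing without it.

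**Theorem 2.** *Under* (2.4),

$$\inf_{\tilde\Sigma}\sup_{\Sigma\in\mathcal C}E\,L(\tilde\Sigma,\Sigma)=\big(2g_0+o(1)\big)\frac{M\log M}{n},$$

*and the estimator of Section* 2.2 *attains this risk.*

The same constant governs the leading components. Let $P$ be the projection onto the span of $\beta_1,\ldots,\beta_K$.

**Theorem 3.** *Assume* (2.4) *with $d_0=M=2K$ and $\bar\lambda$ fixed. Fix $1<\mu_2<\mu_1\le1+\bar\lambda$, and let $\mathcal C_1$ be the subclass of $\mathcal C$ on which $1+\lambda_K\ge\mu_1$ and $1+\lambda_{K+1}\le\mu_2$. Then*

$$\inf_{\tilde P}\sup_{\Sigma\in\mathcal C_1}E\|\tilde P-P\|_F^2=\big(2\psi(q)+o(1)\big)\frac{\mu_1\mu_2}{(\mu_1-\mu_2)^2}\,\frac{M\log M}{n}.$$

The logarithmic dependence on $q$ requires exact orthogonality. Put $\mathbf B=(\beta_1,\ldots,\beta_M)$.

**Theorem 4.** *Assume* (2.4) *with $d_0=M$, and fix any $\epsilon_0>0$. Define $\mathcal C_2$ like $\mathcal C$, except that the $\beta_j$ are unit vectors with $\|\mathbf B^\top\mathbf B-\mathbf I_M\|_{op}\le\epsilon_0$. Then*

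$$\inf_{\tilde\Sigma}\sup_{\Sigma\in\mathcal C_2}E\,L(\tilde\Sigma,\Sigma)\ge\big(4(q-1)-o(1)\big)\frac{M\log M}{n}.$$

## 4. Numerical Properties

Table 1 evaluates the constants for $d_0=M$. They are limits for fixed $q$, and the proofs give only slow convergence. They should not be read as finite-sample approximations.

Table 1. The constants when $d_0=M$.

| $q$ | 2 | 3 | 4 | 5 | 8 | 16 | 64 |
|---|---|---|---|---|---|---|---|
| Pattern exponent, $1+\psi(q)/2$ | 1.5 | 1.75 | 2 | 2.125 | 2.5 | 3 | 4 |
| Risk constant, $2\psi(q)$ | 2 | 3 | 4 | 4.5 | 6 | 8 | 12 |
| Lower bound in Theorem 4 | 4 | 8 | 12 | 16 | 28 | 60 | 252 |

The first two exponents can be checked independently. By the bound $4k-4$ quoted in Section 1, the indecomposable blocks have order at most $2$ when $q=2$, and at most $4$ when $q=3$. Both orders occur. Permuted direct sums of blocks of order $k$ give $M^{(2-1/k)M}e^{O(M)}$ patterns, in agreement with the table.

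The risk is not monotone in $d_0$. For $q=8$ and $d_0/M=1,\ldots,8$, the constant $2g_0$ equals $6,8,8,8,6,4,2,0$. With few variables, orthogonality leaves little freedom. With many, the supports are nearly disjoint and (2.3) makes most of them visible.

## Appendix

Constants implied by $O(\cdot)$ may depend on $q$ and, from Section A.2 on, on the other fixed quantities in the theorems.

### A.1. Proof of Theorem 1

Run [S1]–[S4] in $\mathbb R^{d_0}$. The splits define $M$ ordered binary trees with roots $\beta_j$, whose leaves are the deleted vectors. The supports of the leaves of the $j$th tree partition $\mathcal J(j)$. Label each node by its size. Because of the rule in [S2], the labelled forest determines the order of the steps, and which nodes are in the list at each step.

*The number of leaves.* We claim that there are at most

$$T=d_0+Mg_0/2$$

leaves. Their number is $M$ plus the number of splits, so we may assume that there are more than $d_0-M$ splits.

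Consider the moment just after split number $d_0-M$, or the start if $d_0=M$. The vectors in the list and those already deleted number exactly $d_0$. Give each a cell containing its size. Let $\Psi$ be the sum of $\psi$ over the contents of the cells. If $m_j$ cells belong to the $j$th tree, their contents add up to at most $q$, and $\sum_jm_j=d_0$. Concavity of $\psi$ and $g$ gives

$$\Psi\le\sum_jm_j\psi(q/m_j)=\sum_jg(m_j)\le Mg_0.$$

Call the cell of a deleted vector vacant, and leave its content unchanged. Suppose that a later split divides a vector of size $s$ into vectors of sizes $u$ and $v$. The new list has at most $d_0$ members, so some cell is vacant. Its content $s'$ satisfies $s'\ge s$, because the largest size in the list never increases.

Assign the two new vectors to this cell and to the cell of their parent, with contents $u$ and $v$. The change in $\Psi$ is

$$\psi(u)+\psi(v)-\psi(s)-\psi(s')\le2\psi(s/2)-2\psi(s)=-2.$$

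Since $\Psi\ge0$, there are at most $Mg_0/2$ later splits. This proves the claim.

*Recording the supports.* We rebuild the leaves in reverse order of deletion. Fix a leaf $x$, and consider the list just before its deletion. Every other member is a sum of leaves deleted later, and so has already been rebuilt.

Record the smallest index in the support of $x$. Suppose that a nonempty proper subset $A$ of the support has been found. Since $x$ could not be split, some other member $y$ of the list has $x_A^\top y\ne0$. Take the first such $y$. As $x^\top y=0$, the support of $y$ contains an index in the support of $x$ but outside $A$. Add such an index to $A$, and record only its rank within the support of $y$. Continue until $A$ is the whole support. The identity of $y$ is not recorded.

The *record* consists of the labelled forest, the starting indices and the ranks. A labelled tree is specified by its sequence of leaf sizes, in at most $2^q$ ways, and its shape, in at most $4^q$ ways. Hence there are at most $8^{Mq}d_0^{\,T}q^{Mq}$ records.

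*Patterns with the same record.* We adapt the linear independence argument of Rónyai, Babai, and Ganapathy (2001). Fix a record, and choose one run of the procedure for each pattern that can produce it. For each run, let $z\in\mathbb R^p$ list the nonzero entries in the order of rebuilding. The length $p\le Mq$ is fixed by the record. Let $c=(c_1,c_2,\ldots)$ give the list positions of the successive vectors $y$.

The record and $c$ determine the pattern, so the sequences $c$ are distinct. Moreover, the record and $c_1,\ldots,c_{i-1}$ determine the location of every entry placed before the $i$th choice. They therefore express each candidate inner product $x_A^\top y$ at that choice as a quadratic form in $z$.

Let $f_c$ be the product, over $i$, of the forms selected by $c_i$. It has degree at most $2p$, and $f_c(z)\ne0$ for its own run. Suppose that $c$ precedes $c'$ lexicographically, with first difference at $i$. The second run passed over position $c_i$, so the corresponding form vanishes at its vector $z'$. Thus $f_c(z')=0$.

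The matrix of evaluations is therefore triangular with nonzero diagonal, and the $f_c$ are linearly independent. Their number is at most $\binom{3p}{p}\le8^{Mq}$. This proves (3.1).

*Rotation networks.* For the lower bound we use unbalanced versions of butterfly networks; see Parker (1995) for the usual ones. A *gate* is an edge of the cube $\{0,1\}^k$. Give each vertex the count one, and let a gate replace the counts at both its ends by their sum.

For $1\le s\le2^k$ there is a sequence of $2^{k-1}\psi(s)$ distinct gates after which all counts equal $s$. For $s=1$ no gate is needed. For $s\ge2$, use the sequences for $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$ on two opposite faces, followed by all edges between those faces. Since $\psi$ is linear between consecutive integers, the number of gates is

$$2^{k-2}\{\psi(\lfloor s/2\rfloor)+\psi(\lceil s/2\rceil)\}+2^{k-1}=2^{k-1}\psi(s).$$

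Fix the least $k$ with $2^k\ge q$, and an integer $a\in[1,q]$. Choose $s_1,\ldots,s_a\in\{\lfloor q/a\rfloor,\lceil q/a\rceil\}$ with sum $q$. Put $V=(\{0,1\}^k)^a$. For $t=1,\ldots,a$, place the sequence for $s_t$ on each copy of the $t$th factor of $V$, and say that these gates have type $t$. There are $|V|g(a)/2$ gates, and no two join the same pair of vertices.

Take coordinate vectors $u_{t,v,i}$, with $t\le a$, $v\in V$ and $i\le w$. Start from $x_{t,v,i}=u_{t,v,i}$. Give each gate $e=(v,v')$ an angle $\theta_e$ and a permutation $\pi_e$ of $\{1,\ldots,w\}$. Process the gates in order. A gate of type $t$ rotates each pair $(x_{t,v,i},x_{t,v',\pi_e(i)})$ in its own plane through $\theta_e$. Finally set

$$\beta_{v,i}=a^{-1/2}\sum_{t=1}^ax_{t,v,i}.$$

These vectors are orthonormal. Their sizes are at most $q$, since $x_{t,v,i}$ has size at most $s_t$.

Let $\theta=\max_e|\theta_e|$. Uniformly in $w$ and the permutations, the orthogonal matrix $U$ with columns $x_{t,v,i}$ satisfies

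$$U=\mathbf I+\sum_{e,i}\theta_e\Omega_{e,i,\pi_e(i)}+O(\theta^2),\qquad \Omega_{e,i,i'}=u_{t,v',i'}u_{t,v,i}^\top-u_{t,v,i}u_{t,v',i'}^\top, \tag{A.1}$$

in operator norm.

For general $M$ and $d_0$, allot $\lfloor d_0/M\rfloor$ or $\lceil d_0/M\rceil$ variables to each component, with total $d_0$. Apply the construction to each of the two groups, taking $w$ as large as possible. Each of the $O(1)$ leftover components is a constant unit vector on its own variables. Write $w_e$ for the value of $w$ at gate $e$. The number of gates is bounded and $w\log(M/w)\le M$, so

$$m:=\sum_ew_e=\frac{Mg_0}{2}-O(1),\qquad \sum_e\log w_e!\ge m\log M-O(M). \tag{A.2}$$

Take all angles equal, positive and small. By (A.1), $\beta_{v,i}$ is nonzero at its own variables $(t,v,i)$ and at their partners $(t,v',\pi_e(i))$. Now relabel the $d_0$ variables in all possible ways. Given the resulting pattern, each label and then each partner has at most $q$ possibilities. Hence

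$$N(M,q,d_0)\ge q^{-d_0-m}\,d_0!\prod_ew_e!.$$

Together with (A.2) and (3.1), this proves (3.2). ∎

### A.2. Three lemmas

The first lemma is an application of Kraft's argument for prefix codes. For related bounds, see Cheon and Shader (2000).

**Lemma 1.** *For orthonormal vectors satisfying* (2.2), *each index belongs to at most $2^{q-1}$ supports. Hence each row of $\Sigma-\mathbf I_d$ has at most $D$ nonzero entries.*

*Proof.* Fix $\ell$, and change signs so that $\beta_{j\ell}>0$ whenever $\ell\in\mathcal J(j)$. By orthogonality, any two of these vectors have opposite signs at some other index. Assign independent random signs to the other indices. The events that these signs agree with $\beta_j$ on $\mathcal J(j)\setminus\{\ell\}$ are disjoint, and each has probability at least $2^{1-q}$. ∎

Write $I(\cdot\,;\cdot)$ for mutual information, and $\mathrm{KL}(\Gamma,\Gamma')$ for the Kullback–Leibler divergence of $N(0,\Gamma)$ from $N(0,\Gamma')$. The divergence is $\frac12\sum\{x-\log(1+x)\}$, summed over the eigenvalues $x$ of $\Gamma'^{-1/2}(\Gamma-\Gamma')\Gamma'^{-1/2}$. Thus, for $\Gamma,\Gamma'\in\mathcal K(\eta)$ and $\eta\le1/8$,

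$$\mathrm{KL}(\Gamma,\Gamma')\le\{1/4+O(\eta)\}\|\Gamma-\Gamma'\|_F^2. \tag{A.3}$$

We also use the fact that the information between a parameter and the data is at most the average divergence of the law of the data from any fixed distribution.

The next lemma is a counterpart, for covariance matrices, of a consequence of the information identity of Guo, Shamai, and Verdú (2005). Its decoupling step is in the manner of Russo and Zou (2016).

**Lemma 2.** *Let $\Gamma$ have a finitely supported prior on $\mathcal K(\eta)$, with $0<\eta\le1/8$. Given $\Gamma$, let $X$ have $n$ independent $N(0,\Gamma)$ columns. Then*

$$E\|\Gamma-E(\Gamma\mid X)\|_F^2\le\frac{4(1+\eta)^5}{(1-\eta)^2}\,\frac{I(\Gamma;X)}{n}.$$

*Proof.* Put $H=I(\Gamma;X)$ and $S=XX^\top/n$. Let $\Gamma'$ be a conditionally independent copy of $\Gamma$ given $X$. Let $Y_t=X+\sqrt t\,Z$, where $Z$ is an independent standard normal matrix.

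Given $\Gamma$, the gradient of the log density of $Y_t$ is $\zeta_t=-(\Gamma+t\mathbf I)^{-1}Y_t$. For the marginal density it is $E(\zeta_t\mid Y_t)$. De Bruijn's identity says that the derivative in $t$ of the differential entropy of $Y_t$ is half its Fisher information (Cover and Thomas (2006)). Applying it with and without conditioning on $\Gamma$ gives

$$-\frac{d}{dt}I(\Gamma;Y_t)=\tfrac12E\|\zeta_t-E(\zeta_t\mid Y_t)\|_F^2\ge\tfrac12E\|\zeta_t-E(\zeta_t\mid X,Z)\|_F^2=\tfrac14E\|Q_tY_t\|_F^2,$$

where $Q_t=(\Gamma+t\mathbf I)^{-1}-(\Gamma'+t\mathbf I)^{-1}$. Averaging over $Z$ and integrating, we get

$$H\ge\frac n4\int_0^\infty E\{\operatorname{tr}(Q_t^2S)+t\|Q_t\|_F^2\}\,dt. \tag{A.4}$$

Since $Q_t=(\Gamma+t\mathbf I)^{-1}(\Gamma'-\Gamma)(\Gamma'+t\mathbf I)^{-1}$, the eigenvalues $\nu_i$ of $\Gamma^{1/2}Q_t^2\Gamma^{1/2}$ are at most $8\eta^2(1+t)^{-4}$. Put $s=(1+t)^4/(8\eta)$, so that $s\nu_i\le\eta$. If $X$ were independent of $\Gamma'$ given $\Gamma$, we would have

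$$\log E\{e^{-sn\operatorname{tr}(Q_t^2S)}\mid\Gamma,\Gamma'\}=-\frac n2\sum_i\log(1+2s\nu_i)\le-sn(1-\eta)^2\|Q_t\|_F^2.$$

The divergence of the actual joint law from this decoupled law is

$$I(X;\Gamma'\mid\Gamma)\le I(X,\Gamma;\Gamma')=I(X;\Gamma')=H.$$

The Donsker–Varadhan inequality, $E_Pf\le\mathrm{KL}(P\,\|\,P')+\log E_{P'}e^f$, therefore gives

$$nE\operatorname{tr}(Q_t^2S)\ge n(1-\eta)^2E\|Q_t\|_F^2-8\eta H(1+t)^{-4}.$$

Insert this in (A.4), and use $\|Q_t\|_F\ge(1+\eta)^{-2}(1+t)^{-2}\|\Gamma-\Gamma'\|_F$. We obtain

$$(1+\eta)H\ge\frac{n(1-\eta)^2}{8(1+\eta)^4}E\|\Gamma-\Gamma'\|_F^2.$$

The last expectation is twice the Bayes risk. ∎

The third lemma compares information at two sample sizes. Arguments of this kind appear in work on all-or-nothing transitions; see Reeves, Xu, and Zadik (2019) and Niles-Weed and Zadik (2020).

**Lemma 3.** *Assume* (2.4), *fix $0<\delta<1$, and put $\rho^2=4(1-\delta)\log M/n$. Let $\xi=(\xi_1,\ldots,\xi_m)$, with $m=O(M)$, have entropy at least $m\log M-O(M)$, each $\xi_k$ taking at most $M$ values. Consider symmetric $d_0\times d_0$ matrices*

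$$\Gamma_\xi=\mathbf I+\sum_{k=1}^mA_{k,\xi_k}+W_\xi.$$

*Suppose that the $A_{k,i}$ are symmetric and mutually orthogonal, with bounded rank and Frobenius norm $\rho$. Suppose also that $\|\Gamma_\xi-\mathbf I\|_{op}=o(1)$ and $\|W_\xi\|_{op}=o(\rho)$, uniformly in $\xi$. Then every estimator based on $n$ observations from $N(0,\Gamma_\xi)$ satisfies*

$$E\|\tilde\Gamma-\Gamma_\xi\|_F^2\ge\{m-o(M)\}\rho^2.$$

*Proof.* Let $H_n$ be the information about $\xi$ in $n$ observations. Comparing with $N(0,\mathbf I)$ and using (A.3),

$$H_n\le(1-\delta)m\log M+o(M\log M).$$

Fix $\epsilon>0$. Let $S$ be the sample covariance matrix of $n'=\lceil4(1+\epsilon)\rho^{-2}\log M\rceil$ observations. Given $\xi$, the statistic $\langle S-\mathbf I,A_{k,i}\rangle$ has mean $\rho^2\mathbf 1\{\xi_k=i\}+o(\rho^2)$.

For one observation and bounded $s$, the centered quadratic form in $A_{k,i}$ has log moment generating function $s^2\rho^2(1+o(1))$, because $\rho\to0$. Chernoff's bound with $s=\pm x/2$ gives, for fixed $x>0$,

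$$P\{|\langle S-\Gamma_\xi,A_{k,i}\rangle|\ge x\rho^2\mid\xi\}\le2M^{-(1+\epsilon)x^2+o(1)}.$$

Choose $x<1$ with $(1+\epsilon)x^2>1$. For each $k$, with probability tending to one uniformly, all incorrect values of $i$ give a statistic below $(1+x)\rho^2/2$, and the correct value gives a larger one. Fano's inequality, applied to each $\xi_k$, bounds the conditional entropy of $\xi$ by $o(M\log M)$. Hence

$$H_{n'}\ge m\log M-o(M\log M).$$

By projection onto a convex set, we may assume that $\tilde\Gamma\in\mathcal K(\eta)$ with $\eta\to0$. Given the first $n$ observations, compare the others with $N(0,\tilde\Gamma)$. By (A.3),

$$H_{n'}-H_n\le(n'-n)\{1/4+o(1)\}E\|\tilde\Gamma-\Gamma_\xi\|_F^2.$$

The risk is therefore at least $\{\delta m/(\delta+\epsilon)-o(M)\}\rho^2$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

### A.3. Proof of Theorem 2

*Upper bound.* For large $C_0$, Bernstein's inequality shows that the first sample covariance matrix is within $r/4$ of $\Sigma$ in $\|\cdot\|_\infty$ with probability at least $1-n^{-2}$. On this event $\Sigma\in\mathcal N$. The loss is always $O(M)$, since $\hat\Sigma-\Sigma$ has bounded operator norm and rank at most $2d_0$. It is thus enough to bound the risk on $\mathcal N$, uniformly in a fixed $\Sigma_0$.

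To each tuple of supports with union $\mathcal I$, associate the graph that joins two indices when they lie in a common support. Let $\mathcal G$ be the set of these graphs. At most $q$ orthonormal vectors can share a support. Permuting the components thus gives at least $M!/q^M$ tuples with the same graph. By Theorem 1,

$$\log|\mathcal G|\le(d_0-M+Mg_0/2)\log M+O(M).$$

Let $G_0$ join distinct $\ell,\ell'\in\mathcal I$ when $|(\Sigma_0)_{\ell\ell'}|>r$. The graph of every $\Sigma\in\mathcal N$ contains $G_0$.

We show that $G_0$ has at most $M$ connected components. Choose one index from each. The corresponding principal submatrix of $\Sigma_0-\mathbf I$ is strictly diagonally dominant, by (2.3), Lemma 1 and $Dr<\alpha_n$. It is therefore nonsingular, while $\Sigma_0-\mathbf I$ has rank $M$.

An automorphism of $G_0$ is specified by the images of these indices, followed by at most $D$ choices for each other index along spanning trees. So $G_0$ has at least $d_0!/(d_0^MD^{d_0})$ distinct relabellings. By symmetry, each lies in equally many members of $\mathcal G$. Each member of $\mathcal G$ has at most $2^{Mq^2}$ spanning subgraphs. Counting pairs, we obtain

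$$\log\operatorname{card}\{G\in\mathcal G:G\supset G_0\}\le\frac{Mg_0}{2}\log M+O(M). \tag{A.5}$$

For $\Sigma\in\mathcal N$, round the entries of $\Sigma-\Sigma_0$ toward zero to multiples of $n^{-1/2}$, and call the result $\Sigma^*-\Sigma_0$. Given the graph of $\Sigma$, there are at most $(2r\sqrt n+1)^{O(M)}=e^{O(M\log\log n)}$ possible matrices $\Sigma^*$.

By Lemma 1 and $\Sigma_0\succeq\mathbf I$, the whitened matrices $\Gamma$ and $\Gamma^*$ lie in $\mathcal K(\eta_n)$. By (A.3), $\mathrm{KL}(\Gamma,\Gamma^*)=O(M/n)$. As in Yang and Barron (1999), compare the law of the second sample $X$ with the uniform mixture of its laws under the $\Gamma^*$. For every finitely supported prior on $\mathcal N$, (A.5) gives

$$I(\Gamma;X)\le\frac{Mg_0}{2}\log M+O(M\log\log n).$$

By Lemma 2 with sample size $n-n_1$, every such prior has Bayes risk at most $(2g_0+o(1))M\log M/n$.

The supremum of these Bayes risks is the minimax risk on $\mathcal N$. Indeed, the risk functions of $\mathcal K(\eta_n)$-valued rules are uniformly equicontinuous for fixed $n$. Hence $\mathcal N$ can be replaced by a finite subset with arbitrarily small error, and the minimax theorem for finite parameter sets applies (Ferguson (1967)). Finally, invariance of the loss gives

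$$L(\hat\Sigma,\Sigma)=L(\hat\Gamma,\Gamma)=(1+o(1))\|\hat\Gamma-\Gamma\|_F^2. \tag{A.6}$$

This proves the upper bound.

*Lower bound.* Use the networks of Section A.1, with independent uniform permutations. Give $\beta_{v,i}$ the spike $\lambda_v$, where the $\lambda_v$, $v\in V$, are distinct and equally spaced over $[\bar\lambda/2,\bar\lambda]$. Give leftover components the spike $\bar\lambda$. The other $d-d_0$ variables are independent noise and can be ignored.

Now let $\Sigma_0$ denote the covariance matrix when all angles vanish. It is block diagonal, with one block for each component. In general $\Sigma=U\Sigma_0U^\top$. Put

$$A_{(e,i),i'}=\theta_e\,\Sigma_0^{-1/2}(\Omega_{e,i,i'}\Sigma_0-\Sigma_0\Omega_{e,i,i'})\Sigma_0^{-1/2}.$$

This matrix is supported on the two off-diagonal blocks joining the components $(v,i)$ and $(v',i')$. Distinct triples $(e,i,i')$ give distinct pairs of components. The matrices are therefore mutually orthogonal, and they have bounded rank.

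The Frobenius norm of $A_{(e,i),i'}$ does not depend on $i$ or $i'$, and it has exact order $|\theta_e|\bar\lambda$. The upper estimate follows from $\|\Sigma_0-\mathbf I\|_{op}\le\bar\lambda$. For the lower estimate, let $b,b'$ be the two loading vectors at zero angles. Then

$$b'^\top(\Omega_{e,i,i'}\Sigma_0-\Sigma_0\Omega_{e,i,i'})b=(\lambda_v-\lambda_{v'})/a.$$

We can thus choose angles of order $\rho/\bar\lambda$ that make all these norms equal to $\rho$. They tend to zero by (2.4). By (A.1), the matrix $\Gamma=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ has the form required in Lemma 3, with

$$\xi_{(e,i)}=\pi_e(i),\qquad\|\Gamma-\mathbf I\|_{op}=O(\rho),\qquad\|W_\xi\|_{op}=O(\bar\lambda\theta^2)=o(\rho).$$

The entropy condition is (A.2). Also $\Sigma_{\ell\ell}-1\ge\bar\lambda/(2q)-O(\rho)\ge\alpha_n$ for large $n$, so $\Sigma\in\mathcal C$.

Lemma 3 and the identity (A.6), which holds for any estimator, give the lower bound $\{2(1-\delta)g_0-o(1)\}M\log M/n$. Let $\delta\to0$. ∎

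Ties among the spikes can be broken by perturbations of size $o(\rho)$, which are absorbed in $W_\xi$. The theorem therefore also holds when the $\lambda_j$ are required to be distinct.

### A.4. Proof of Theorem 3

Let $\hat P$ project onto the $K$ leading eigenvectors of $\hat\Sigma$, and put $\Delta=\hat\Sigma-\Sigma$. When $\Sigma\in\mathcal N$, we have $\|\Delta\|_{op}=o(1)$. The complementary event contributes $O(M/n^2)$ to the risk.

Work in an eigenbasis of $\Sigma$, with decreasing eigenvalues $\lambda_j^0$. Expand the resolvent on a fixed contour enclosing $[\mu_1,1+\bar\lambda]$ and excluding $[1,\mu_2]$. Up to a remainder of Frobenius norm $O(\|\Delta\|_{op}\|\Delta\|_F)$, the matrix $\hat P-P$ has entries $\Delta_{jk}/(\lambda_j^0-\lambda_k^0)$ for $j\le K<k$, their transposes, and zeros elsewhere. For these pairs,

$$\frac{\lambda_j^0\lambda_k^0}{(\lambda_j^0-\lambda_k^0)^2}\le\tau:=\frac{\mu_1\mu_2}{(\mu_1-\mu_2)^2}.$$

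Since $L(\hat\Sigma,\Sigma)=\sum_{j,k}\Delta_{jk}^2/(\lambda_j^0\lambda_k^0)$, it follows that $\|\hat P-P\|_F^2\le(\tau+o(1))L(\hat\Sigma,\Sigma)$. Theorem 2 gives the upper bound.

For the lower bound, use the prior of Section A.3 with $a=1$ and different spikes. Set $1+\lambda_v=\mu_1$ at even vertices of the cube and $1+\lambda_v=\mu_2$ at odd vertices. Divide the leftover components equally between the two values. Every gate joins vertices of opposite parity, so Lemma 3 applies as before.

On $\mathcal I$ we have $\Sigma=\mu_2\mathbf I+(\mu_1-\mu_2)P$. The entries of $\Gamma$ between the two groups of variables are thus $\tau^{-1/2}$ times those of $P$. The other entries of $\Gamma-\mathbf I$ are entries of $W_\xi$. Any $\tilde P$ therefore yields an estimator with

$$\|\tilde\Gamma-\Gamma\|_F^2\le\tau^{-1}\|\tilde P-P\|_F^2+o(M\rho^2).$$

Apply Lemma 3 and let $\delta\to0$. ∎

### A.5. Proof of Theorem 4

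Take $V=\mathbb Z/(2q-1)\mathbb Z$ and $w=\lfloor M/(2q-1)\rfloor$. Attach independent uniform permutations $\pi_e$ to the pairs $e=(v,v+t)$, $1\le t\le q-1$. These are distinct as unordered pairs. Put

$$F=\sum_{e=(v,v')}\sum_{i=1}^wu_{v',\pi_e(i)}u_{v,i}^\top,$$

where the $u_{v,i}$ are distinct coordinate vectors in $\mathbb R^M$. Let $\mathbf B$ be $\mathbf I+\theta F$ with its columns normalized. The columns have size at most $q$, and $\mathbf B=\mathbf I+\theta F+O(\theta^2)$ in operator norm.

For $\Sigma=\mathbf I+\bar\lambda\mathbf B\mathbf B^\top$,

$$\frac{\Sigma}{1+\bar\lambda}=\mathbf I+\frac{\bar\lambda\theta}{1+\bar\lambda}(F+F^\top)+O(\bar\lambda\theta^2).$$

Choose $\theta=(1+\bar\lambda)\rho/(\sqrt2\,\bar\lambda)$, which tends to zero. Then $\Sigma\in\mathcal C_2$ for large $n$, and Lemma 3 applies to $\Sigma/(1+\bar\lambda)$ with $m=(q-1)M-O(1)$. Use (A.6) and let $\delta\to0$. ∎
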